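\documentclass[journal]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,booktabs,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{definition}{\em Definition}
\newtheorem{lemma}{\em Lemma}
\newtheorem{observation}{\em Observation}
\newtheorem{theorem}{\em Theorem}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Limits of Private Contracts in the Roman Domination Game on Dense Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Tang, Zhang and Chen modelled Roman domination as a game and improved its Nash equilibria (NEs) by private contracts and by restarts. We determine how far these two devices can go on the random graph $G(n,p)$ with $p$ fixed. Let $b=1/(1-p)$. The following weights hold with high probability and up to additive constants; the optimum is $2\log_b(n/\ln^2n)$. Firstly, the heaviest NE weighs $3\log_bn-\log_b\ln n$, so the price of anarchy tends to $3/2$. Secondly, for $1\le t\le c(p)\ln n$, we show that there is an NE of weight $2\log_b(n/(t\ln n))$ which resists every contract that raises at most $t$ players to value $2$, and that no heavier NE does so. Thirdly, we show that the original contract algorithm never converges on $K_{4,4,4}$, and we analyze a repaired version which performs the smallest contracts first. When it is restarted from any $n^a$ profiles chosen independently of the graph, $1\le a\le\ln n$, no run gets below $2\log_b(n/((t+a)\ln n))$. Suitable restarts attain this bound.
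\end{abstract}

\section{Introduction}
\IEEEPARstart{R}{oman} domination asks for zero, one or two units to be placed at each vertex of a graph, so that every empty vertex has a neighbor with a unit to spare. The total number of units, called the weight, is to be minimized. The problem was popularized in \cite{Stewart}, formalized in \cite{Cockayne}, and shown to be NP-hard in \cite{Dreyer}.

In a network without a controller, the vertices must decide for themselves. In \cite{CTZC}, a {\em Roman domination game} (RDG) is introduced for this purpose. Its Nash equilibria (NEs) are strong minimal Roman dominating functions (S-RDFs), and a distributed algorithm GSA finds one. Since an NE can be heavy, two remedies are offered there. One is to restart GSA. The other is to let coalitions sign {\em private contracts}, which leads to an algorithm EGSA and to enhanced Nash equilibria (ENEs). Their benefit is supported by simulations, in particular on $G(n,0.2)$, and further cooperation is suggested as a route to better solutions. The present paper asks how much weight a given amount of cooperation or restarting can save on such graphs.

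The optimum on random graphs is well understood. In \cite{WG}, the domination number of $G(n,p)$ is located within two values for fixed $p$, and in \cite{GLS,BWZ} this is extended to much smaller $p$. In \cite{CGH}, the domination number is compared with its fractional and greedy approximations, partly by means of random graphs. These works do not concern equilibria.

Another closely related subject is local search, since a contract is an exchange of a few vertices. In \cite{MR}, bounded exchanges are shown to be nearly optimal for certain geometric hitting set problems, and in \cite{GLL} worst-case guarantees are obtained for set cover. In \cite{GS,RV}, local algorithms are shown to be suboptimal for independent sets in sparse random graphs. We know of no earlier estimate for the equilibria of the RDG on random graphs, nor of a tight trade-off between exchange size and solution size for domination in $G(n,p)$.

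Our existence proofs use the second moment method, in the manner of \cite{BE,WG}. The idea of conditioning on a solution to show that it is isolated comes from random constraint satisfaction \cite{AC,PX}. The contributions, summarized in Table~\ref{tab}, are the following.
\begin{itemize}
\item We find the weights of the heaviest S-RDF and the heaviest NE up to additive constants. Their ratios to the optimum tend to $2$ and $3/2$.
\item For $1\le t\le c(p)\ln n$, we find the weight of the heaviest NE that resists all contracts raising at most $t$ players to value $2$, whatever the size of the coalition. The simple contract of \cite{CTZC} already brings the ratio down to $1+o(1)$. No constant $t$ improves on its guarantee by more than an additive constant, and a bounded additive error requires $t=\Omega(\ln n)$.
\item We give a $12$-vertex graph without an ENE, so the convergence theorem for EGSA needs a repair. For a repaired algorithm we prove a tight lower bound on the weights that it actually reaches, with or without restarts. The main step is to show that every black set it reaches at an equilibrium has a short description.
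\end{itemize}

\begin{table}[t]
\centering
\caption{Weights on $G(n,p)$, $p$ fixed, with high probability and up to $O(1)$. Here $L=\log_bn$, $\ell=\ln n$, $1\le t\le c\ell$ and $1\le a\le\ell$.}
\label{tab}
\begin{tabular}{ll}
\toprule
Heaviest S-RDF & $4L-2\log_b\ell$\\
Heaviest NE & $3L-\log_b\ell$\\
GSA from the zero profile & $2L-O(\ln\ln\ell)$\\
Heaviest ENE & $2L-2\log_b\ell$\\
Heaviest $t$-stable NE & $2L-2\log_b(t\ell)$\\
EGSA$(t)$ with $n^a$ suitable restarts & $2L-2\log_b((t+a)\ell)$\\
Optimum (from \cite{WG}) & $2L-4\log_b\ell$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{s2} sets up the game and its contracts. Section~\ref{s3} treats the heaviest equilibria, and Section~\ref{s4} treats the algorithms. Section~\ref{s5} concludes. One second moment computation is left to the appendix.

\section{Modelling Cooperation in the Roman Domination Game}\label{s2}

\subsection{Preliminaries}
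The vertex set is $V=\{1,\dots,n\}$, and the number of a vertex is its ID. Open and closed neighborhoods are written $N$ and $\bar N$. Under a {\em profile} $f:V\to\{0,1,2\}$, vertices of value $0$, $1$ and $2$ are {\em white}, {\em gray} and {\em black}. The {\em weight} of $f$ is $\sum_vf(v)$.

For $B\subseteq V$, let $F(B)=V\setminus\bar N(B)$. When $B$ is the black set, the vertices of $F(B)$ are {\em free}. A vertex $w$ is a {\em private vertex} of $v\in B$ if $\bar N(w)\cap B=\{v\}$. It is {\em external} if $w\ne v$.

\begin{definition}[\cite{CTZC}]
{\rm A profile is a {\em Roman dominating function} (RDF) if no white vertex is free. An RDF is an {\em S-RDF} if neither of the following operations gives a lighter RDF: lowering one value by one; making one vertex black and its gray neighbors white. The least weight of an RDF is $\gamma_R(G)$.}
\end{definition}

Probabilistic statements concern $G=G(n,p)$ with $p\in(0,1)$ fixed, and ``whp'' means with probability tending to $1$ as $n\to\infty$. Put
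\begin{gather*}
q=1-p,\quad b=1/q,\quad \ell=\ln n,\quad L=\log_bn,\\
m(k)=nq^k,\qquad W(x)=2\log_b\frac{n}{x\ell}.
\end{gather*}
Thus $m(k)=\Theta(x\ell)$ means $2k=W(x)+O(1)$. All constants depend only on $p$ and on the game parameter $\lambda$ below, and $n$ is large.

If $X$ is a sum of independent $[0,1]$-valued variables, the Chernoff bounds state that
\begin{align}
\Pr(X\ge x)&\le(e\mu/x)^x &&\text{if }\E X\le\mu,\label{up}\\
\Pr(X\le\mu/2)&\le e^{-\mu/8} &&\text{if }\E X\ge\mu.\label{low}
\end{align}

\begin{lemma}\label{common}
Let $D(s)=\lceil5sp^{-s}\ell\rceil$. Whp every set of $s\ge1$ vertices with $D(s)\le n$ has a common neighbor of ID at most $D(s)$.
\end{lemma}
\begin{proof}
The failure probability is at most $\sum_sn^s(1-p^s)^{D(s)-s}\le\sum_{s\ge1}n^{-3s}=o(1)$.
\end{proof}

It follows that whp every S-RDF has at most two gray vertices. Indeed, no gray vertex has a black neighbor, and a common neighbor of three gray vertices could be made black to save weight. Hence $2\gamma-4\le\gamma_R\le2\gamma$, where $\gamma$ is the domination number. By \cite{WG}, whp $\gamma=\log_b(n/\ell^2)+O(1)$, so
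\begin{equation}\label{opt}
\gamma_R(G)=W(\ell)+O(1).
\end{equation}

\subsection{Roman Domination Game}
The players are the vertices. After scaling, the utility in \cite{CTZC} is
$$u_v(f)=-\lambda f(v)^2-\sum_{w\in\bar N(v)\text{ free}}(2-f(w)),$$
with a fixed $\lambda\in(2/3,3/4)$. A black player always has utility $-4\lambda$, and $2+\lambda<4\lambda<3$. A player is {\em unhappy} if it can strictly gain by changing its own value. An NE is a profile with no unhappy player.

\begin{lemma}\label{ne}
A profile with black set $B$ is an NE if and only if
\begin{itemize}
\item[(i)] its gray set is $F(B)$,
\item[(ii)] each closed neighborhood has at most two free vertices,
\item[(iii)] each black vertex has at least two private vertices.
\end{itemize}
\end{lemma}
\begin{proof}
A non-black player strictly prefers gray to white if it is free, and white to gray otherwise. So we may assume (i). A non-black player with $j$ free vertices in its closed neighborhood has utility $-j$ or $-\lambda-j$. Either value is at least $-4\lambda$ exactly when $j\le2$. A black player with $j$ private vertices would get $-2j$ as a white player and at most $1-\lambda-2j$ as a gray one. It is therefore unhappy exactly when $j\le1$.
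\end{proof}

By Lemmas~\ref{common} and \ref{ne}, whp every NE has at most two gray vertices. Its weight then lies in $[2k,2k+2]$, where $k$ is the number of black vertices. We use this without further comment.

The next statement is Lemma~11 of \cite{CTZC}, with a shorter proof.

\begin{lemma}\label{mono}
If strictly improving moves of single players lead from an RDF to an NE, then the NE is not heavier than the RDF.
\end{lemma}
\begin{proof}
The quantity $2|B|+|F(B)|$ is at most the weight at an RDF, and equals the weight at an NE. A player who turns black had utility below $-2-\lambda$, so it dominates at least two free vertices. A player who ceases to be black obtains utility above $-3$, so it frees at most two vertices. Hence the quantity never increases.
\end{proof}

\subsection{Private Contracts}
In a {\em private contract} \cite{CTZC}, the members of a coalition change their values together. The contract is {\em valid} if their total utility strictly increases.

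\begin{definition}
{\rm The {\em recruits} of a contract are the players who become black, and its {\em retirees} are those who cease to be black. An NE is {\em $t$-stable} if it admits no valid contract with at most $t$ recruits. A contract is {\em safe} if it is valid and produces a lighter RDF.}
\end{definition}

EGSA uses one particular contract. At an NE, say that a white vertex $v$ {\em absorbs} a black neighbor $x$ if $v$ is adjacent to all external private vertices of $x$. Let $v$ have $g$ gray neighbors and absorb $h$ black ones. If $g+2h\ge3$, then $v$ turns black and these $g+h$ vertices turn white. An {\em ENE} is an NE at which no white vertex has $g+2h\ge3$; this is the stopping condition of EGSA.

This rule overlooks vertices that are dominated only by two or more retirees together.

\begin{observation}\label{k444}
The complete tripartite graph $K_{4,4,4}$ has no ENE.
\end{observation}
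\begin{proof}
Let $B$ be the black set of an NE. By Lemma~\ref{ne}(ii), $|B|\ge2$. By (iii), $B$ is not contained in one part. Take black vertices $x\in X$ and $y\in Y$, where $X,Y,Z$ are the parts. A private vertex of $x$ must lie in $Y$, and its existence forces $B\setminus\{x\}\subseteq Y$. Likewise $B\setminus\{y\}\subseteq X$. So $B=\{x,y\}$, and any $z\in Z$ absorbs both $x$ and $y$.
\end{proof}

The contract proposed by $z$ leaves the rest of $Z$ white and free. Thus Lemmas~9 and 10, Theorem~8 and the first inclusion of Corollary~4 in \cite{CTZC} fail as stated. Our algorithms will use safe contracts only, such as the following.

\begin{observation}\label{swap}
Let $f$ be an NE with black set $B$, and let $T\subseteq B$.
\begin{itemize}
\item[(a)] If $R$ is a set of $|T|-1$ vertices outside $B\setminus T$ and $(B\setminus T)\cup R$ is dominating, then $f$ admits a safe contract whose recruits lie in $R$.
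\item[(b)] If $|T|=2$ and $v$ is a common neighbor of $T\cup F(B\setminus T)$, then (a) applies with $R=\{v\}$, and $f$ is not an ENE.
\end{itemize}
\end{observation}
\begin{proof}
(a) Make $(B\setminus T)\cup R$ black and all other vertices white. The coalition consists of the players who change. The result is a lighter RDF in which every white player has the highest possible utility, $0$. Each retiree gains $4\lambda$, each recruit loses at most $4\lambda$, and there is one more retiree than there are recruits.

(b) The set $F(B\setminus T)$ contains all gray vertices and all private vertices of members of $T$. In particular it is nonempty, so $v\notin B\setminus T$. Also $v$ is neither gray nor in $T$. So $v$ is white and absorbs both members of $T$.
\end{proof}

\section{Theoretical Analysis}\label{s3}
This section determines the heaviest equilibria, first without contracts and then with them. A {\em transversal} of disjoint vertex classes is a set with one vertex from each class.

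\subsection{Nash Equilibrium}
Heavy equilibria come from sets that are much larger than needed for domination, but whose members all keep private vertices.

\begin{lemma}\label{pattern}
Let $r\in\{1,2\}$. Whp $G$ has a dominating set of size $\frac1r\log_b(n^{r+1}/\ell)+O(1)$ in which every member has at least $r$ external private vertices.
\end{lemma}
The proof is in the appendix.

\begin{theorem}\label{thmNE}
Whp the heaviest S-RDF weighs $4L-2\log_b\ell+O(1)$, and the heaviest NE weighs $3L-\log_b\ell+O(1)$. In particular, the price of anarchy, measured by weight, tends to $3/2$ in probability.
\end{theorem}
\begin{proof}
Make the set of Lemma~\ref{pattern} black and the rest white. For $r=1$ this is an S-RDF, and for $r=2$ it is an NE by Lemma~\ref{ne}. This proves the lower bounds.

In an S-RDF, every black vertex has an external private vertex, since otherwise it could be made gray. The expected number of $k$-sets with this property is at most
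$$\frac{n^k}{k!}(nq^{k-1})^k\le\left(\frac{en^2q^{k-1}}{k}\right)^k.$$
This is at most $2^{-k}$ for all $k\ge\log_b(n^2/\ell)+K$, if $K$ is a large constant.

In an NE, each black vertex either has two external private vertices, or has one and has no black neighbor. If $i$ black vertices are of the second kind, then at least $i(k-1)/2$ pairs of black vertices are non-adjacent. Summing over the choices of kinds, the expected number of such $k$-sets is at most
$$\frac1{k!}\left(n^3q^{2(k-1)}+n^2q^{3(k-1)/2}\right)^k.$$
For $k\ge\frac12\log_b(n^3/\ell)+K$, the second summand is $o(1)$, and the whole expression is at most $2^{-k}$ if $K$ is large. Summing over $k$ gives both upper bounds, because there are at most two gray vertices. The last claim follows from \eqref{opt}.
\end{proof}

In particular, whp every NE has between $L/2$ and $2L$ black vertices.

\subsection{Equilibria That Resist Contracts}
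Consider two $s$-sets with $i$ common members. A vertex outside them has a neighbor in both with probability
\begin{equation}\label{pair}
(1-q^s)^2+q^{2s}(b^i-1)\le(1-q^s)^2\exp\left(\frac{iq^s}{ps}\right).
\end{equation}
Here we used $b^i-1\le\frac is(b^s-1)$ and $1-q^s\ge p$.

\begin{lemma}\label{count}
Let $c_0=p/(4\ln b)$, and let $k=k(n)$ satisfy $1\le m(k)\le c_0\ell^2$. Fix $k$ disjoint classes of size $M=\lfloor n/k\rfloor$, and let $Z$ count their dominating transversals. Then whp $Z>\E Z/2$.
\end{lemma}
\begin{proof}
We have $L/2\le k\le L$, so $m(k)/(pk)\le\ell/2$. A transversal dominates with probability $(1-q^k)^{n-k}$. The overlap of two independent uniform transversals is binomial with parameters $k$ and $1/M$. Applying \eqref{pair} to $n-2k$ vertices outside both gives
$$\frac{\E Z^2}{(\E Z)^2}\le(1-q^k)^{-2k}\left(1+\frac{\sqrt n}{M}\right)^k=1+o(1).$$
Chebyshev's inequality completes the proof.
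\end{proof}

\begin{lemma}\label{frozen}
There is a constant $c\in(0,1/(3\ln b)]$ such that, for every integer $t=t(n)$ with $1\le t\le c\ell$, whp $G$ has a $t$-stable NE of weight $W(t)+O(1)$ which is also an ENE.
\end{lemma}
\begin{proof}
Let $k$ be the largest integer with $m:=m(k)\ge Kt\ell$. The constant $K$ is chosen below, and $c$ is then taken so small that $bKc\le c_0$. Thus Lemma~\ref{count} applies. Call a dominating $k$-set $B$ {\em isolated} if
\begin{equation}\label{iso}
|F(B')|\ge3k
\end{equation}
for every $B'\ne B$ with $|B'|\le k$ and $|B'\setminus B|\le t$.

Condition on a given transversal $B$ being dominating. The sets $N(w)\cap B$, $w\notin B$, remain independent, each conditioned to be nonempty. The other edges are unaffected. For $B'$ as above, $B\setminus B'$ is nonempty. So the vertices outside $B\cup B'$ belong to $F(B')$ independently, each with probability
$$\frac{q^{|B'|}(1-q^{|B\setminus B'|})}{1-q^k}\ge pq^k.$$
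By \eqref{low}, $|F(B')|\le pm/4$ has probability at most $e^{-pm/16}$. There are at most $2^L(n+1)^t$ choices of $B'$. Choose $K$ so large that $pm/4\ge3L$ and $2^L(n+1)^te^{-pm/16}\le1/n$.

The expected number of dominating transversals that are not isolated is now at most $\E Z/n$. By Markov's inequality and Lemma~\ref{count}, whp an isolated $B$ exists. Make $B$ black and the rest white. The weight is $2k=W(t)+O(1)$.

Taking $B'=B\setminus\{x\}$ in \eqref{iso} shows that each $x\in B$ has at least $3k$ private vertices. So the profile is an NE. Taking $B'=(B\setminus\{x\})\cup\{v\}$ shows that every white $v$ is non-adjacent to an external private vertex of $x$. So nobody absorbs $x$, and the profile is an ENE.

Finally, consider any contract with at most $t$ recruits. Let $T$ be its set of retirees and $B'$ the new black set. White players had utility $0$, so only retirees can gain, and each recruit loses $4\lambda$. A retiree $x$ gains at most $4\lambda-|\bar N(x)\cap F(B')|$. If $|B'|\ge k$, the total gain is at most $0$. If $|B'|<k$, then $F(B')\subseteq\bar N(T)$ and \eqref{iso} bound the total gain by $4\lambda k-3k<0$. In neither case is the contract valid.
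\end{proof}

The constant $c$ is fixed from now on. Note that $c\ell\le L/3$.

\subsection{Equilibria That Admit Contracts}
To see that Lemma~\ref{frozen} is tight, we find $s+1$ retirees who free few vertices, and then $s$ vertices that dominate them. We begin with the second step. Let
$$c_1=\min\left\{\frac p4,\frac{q}{3\ln(1/p)}\right\}.$$

\begin{lemma}\label{cover}
Whp the following holds for every set $B'$ with $1\le|B'|\le2L$ and every integer $1\le s\le L$. If $|F(B')|\le c_1sb^s\ell$, then $B'\cup R$ is dominating for some $s$-set $R$ disjoint from $B'$.
\end{lemma}
\begin{proof}
Fix $B'$ and $s$, and expose the edges that meet $B'$. This determines $F=F(B')$ and $U=\bar N(B')\setminus B'$, but reveals no edge between them. Whp all degrees are at least $pn/2$. So it suffices to bound the conditional failure probability when $|U|\ge pn/3$ and $|F|\le c_1sb^s\ell$.

Inside $U$, take $\lfloor p\sqrt n/3\rfloor$ disjoint groups, each made of $s$ classes of size $M=\lfloor\sqrt n/s\rfloor$. Let $Z$ count the transversals of one group that dominate $F$. Since $|F|q^s/(ps)\le\ell/4$, inequality \eqref{pair} gives
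$$\E Z^2/(\E Z)^2\le(1+n^{1/4}/M)^s\le2.$$
Hence $\Pr(Z>0)\ge1/2$. The groups are independent, so they all fail with probability $e^{-\Omega(\sqrt n)}$. There are only $e^{O(\ell^2)}$ choices of $B'$ and $s$.
\end{proof}

\begin{lemma}\label{improve}
There is a constant $\varepsilon\in(0,1)$ such that whp the following holds for every integer $1\le s\le L/3$. Every NE with $k$ black vertices and $m(k)\le\varepsilon s\ell$ admits a safe contract with at most $s$ recruits. For $s=1$, such an NE is not an ENE.
\end{lemma}
\begin{proof}
Define $\varepsilon$ by $2eb\varepsilon/c_1=e^{-8/c_1}$. Fix $s$ and a $k$-set $B$ with $L/2\le k\le2L$ and $m(k)\le\varepsilon s\ell$. Let $T$ be a uniform $(s+1)$-subset of $B$, and put $\tau=(s+1)/k$. For $w\notin B$, define
$$X_w=\tau^{-1}\Pr\nolimits_T\bigl(\emptyset\ne N(w)\cap B\subseteq T\bigr).$$
A given member of $B$ lies in $T$ with probability $\tau$, so $X_w\in[0,1]$. As functions of $G$, the $X_w$ are independent, and
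$$\E\sum_wX_w\le nq^{k-s-1}/\tau\le\varepsilon sb^{s+1}\ell/\tau.$$
Let $x=c_1sb^s\ell/(2\tau)$, so that $x\ge c_1k\ell/4$. By \eqref{up},
$$\Pr\Bigl(\sum_wX_w\ge x\Bigr)\le e^{-8x/c_1}\le n^{-2k}.$$
A union bound shows that whp $\sum_wX_w<x$ for all such $s$ and $B$.

Now let $B$ be the black set of an NE as in the statement. By averaging, there is a $T$ for which at most $\tau x$ vertices $w\notin B$ satisfy $\emptyset\ne N(w)\cap B\subseteq T$. Every other member of $F(B\setminus T)$ is gray or lies in $T$. Hence
$$|F(B\setminus T)|\le\tau x+s+3\le c_1sb^s\ell.$$
Since $B\setminus T\ne\emptyset$, Lemma~\ref{cover} and Observation~\ref{swap}(a) give the contract.

If $s=1$, the set $S=T\cup F(B\setminus T)$ has at most $2+\ell/(3\ln(1/p))$ members. So $D(|S|)\le n$, and Lemma~\ref{common} and Observation~\ref{swap}(b) apply.
\end{proof}

\begin{theorem}\label{thmStable}
Let $t=t(n)$ be an integer with $1\le t\le c\ln n$. Whp $t$-stable NEs exist, and the heaviest of them weighs
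$$2\log_b\frac{n}{t\ln n}+O(1)=\gamma_R(G)+2\log_b\frac{\ln n}{t}+O(1).$$
Whp ENEs exist, and the heaviest of them has the weight given by $t=1$.
\end{theorem}
\begin{proof}
Existence and the lower bounds are Lemma~\ref{frozen}. By Lemma~\ref{improve}, a $t$-stable NE with $k$ black vertices has $m(k)>\varepsilon t\ell$, and an ENE has $m(k)>\varepsilon\ell$. This gives the upper bounds. The second expression follows from \eqref{opt}.
\end{proof}

\section{Algorithm Design and Analysis}\label{s4}
Theorem~\ref{thmStable} leaves open the possibility that the dynamics avoid the heavy equilibria. This section bounds the weights that are actually reached.

\subsection{Sets with Short Descriptions}

\begin{lemma}\label{short}
Let $\mathcal F$ be a family of vertex sets, chosen independently of $G$, with $\ln|\mathcal F|\le H$, where $H=H(n)\to\infty$. Whp every $B\in\mathcal F$ that is the black set of an NE satisfies the following, with $k=|B|$:
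\begin{itemize}
\item[(i)] $m(k)<32H$;
\item[(ii)] $|T\cup F(B\setminus T)|=O(1+m(k)+H/\ell)$ for some pair $T\subseteq B$;
\item[(iii)] $k\le L+O(1+H/\ell)$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $B\in\mathcal F$ with $L/2\le k\le2L$. We exclude four events, each of probability at most $e^{-2H}$, and then take a union bound.

(i) The variable $|F(B)|$ is binomial with mean at least $m(k)/2$. If $m(k)\ge32H$, then \eqref{low} gives $\Pr(|F(B)|\le2)\le e^{-2H}$.

(ii) For $j=1,2$, let $n_j$ count the vertices outside $B$ with exactly $j$ neighbors in $B$. Its mean is at most $(bk)^jm(k)$. By \eqref{up}, we may assume $n_j\le e^2(bk)^jm(k)+2H$. The average of $|T\cup F(B\setminus T)|$ over all pairs $T$ is at most
$$2+|F(B)|+2n_1/k+n_2\Big/\binom k2.$$
At an NE we have $|F(B)|\le2$, and (ii) follows.

(iii) An NE has $n_1\ge k$. By \eqref{up}, this has probability at most $(eb\,m(k))^k$. If $k\ge L+K(1+H/\ell)$ for a large constant $K$, then $eb\,m(k)\le b^{-2H/\ell}$. The probability is then at most $b^{-2HL/\ell}=e^{-2H}$.
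\end{proof}

\subsection{Game-based Synchronous Algorithm}
In a round of GSA, an unhappy player takes a best response if no unhappy player within distance two has a smaller ID. By Lemma~\ref{common}, whp $G$ has diameter two. Exactly one player then moves in each round, namely the unhappy player of least ID.

\begin{lemma}\label{pool}
Whp, from every profile, each player who turns black in GSA has ID at most $D(3)$.

Moreover, let $1\le a\le\ell$, and choose at most $n^a$ initial profiles independently of $G$. Each of them determines, without reference to $G$, a set $Q\supseteq\{1,\dots,D(3)\}$ of size $O(a\ell)$. Whp, from each of these profiles, GSA ends with its black set inside the corresponding $Q$ and with weight at most $2L+O(a)$.
\end{lemma}
\begin{proof}
Suppose that $v$ turns black. Its utility was below $-2-\lambda$, so the sum of $2-f(w)$ over the free vertices $w\in\bar N(v)$ was at least $3$. At most three of these vertices already contribute at least $3$. They have a common neighbor of ID at most $D(3)$, whose utility is at most $-3<-4\lambda$. That neighbor is unhappy, so $v\le D(3)$.

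Given an initial profile, let $\Lambda$ consist of its $\lceil(a+2)L\rceil$ black vertices of largest ID, or of all its black vertices if there are fewer. Put $Q=\Lambda\cup\{1,\dots,D(3)\}$. With probability at least $1-n^{a+1}q^{(a+2)L}=1-1/n$, all the sets $\Lambda$ of full size are dominating.

Suppose that some initial black vertex is outside $\Lambda$. Until a member of $\Lambda$ moves, no vertex is free and nobody turns black. During this time each black vertex outside $\Lambda$ is unhappy and precedes all of $\Lambda$. So these vertices all cease to be black before a member of $\Lambda$ moves or an NE is reached. From then on the black set stays inside $Q$.

The subsets of the sets $Q$ form a family $\mathcal F_0$ with $\ln|\mathcal F_0|=O(a\ell)$. Lemma~\ref{short}(iii) gives the bound on the weight.
\end{proof}

\begin{theorem}\label{thmGSA}
From the zero profile, whp GSA stops after $L+O(\ln\ell)$ rounds, with weight between $2L-4\log_b\ln\ell-O(1)$ and $2L+O(1)$.
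\end{theorem}
\begin{proof}
The upper bound on the weight is Lemma~\ref{pool} with $a=1$. Let $k_0$ be the largest integer with $m(k_0)\ge(32/p)\ln\ell$, and let $B_0=\{1,\dots,k_0\}$. By \eqref{low}, a given member of $B_0$ has fewer than two external private vertices with probability at most $\ell^{-2}$. So whp all members have at least two. By \eqref{up}, whp also $|F(B_0)|=O(\ln\ell)$.

Suppose that $1,\dots,j$ are black, where $j<k_0$, and all other vertices are white. Each of $1,\dots,j+1$ would have utility at most $-4$ as a non-black player. Hence the next move makes $j+1$ black. So after $k_0$ rounds $B_0$ is black and the rest is white.

By \cite[Lemma~6 and the proof of Theorem~5]{CTZC}, every move raises the potential
$$-\lambda\sum_vf(v)^2-\sum_{w\text{ free}}(2-f(w))$$
by at least $\min\{3\lambda-2,3-4\lambda\}$. After $k_0$ rounds the potential is at least $-4\lambda L-O(\ln\ell)$. By \eqref{opt}, at any NE it is at most $-4\lambda L+O(\ln\ell)$. So only $O(\ln\ell)$ further moves occur.

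The final black set therefore differs from $B_0$ in $O(\ln\ell)$ of the first $D(3)=O(\ell)$ vertices. Lemma~\ref{short}(i) with $H=O(\ln^2\ell)$ gives the lower bound.
\end{proof}

\subsection{Enhanced Algorithm with Safe Contracts}
Algorithm~\ref{alg} repairs EGSA and allows up to $t$ recruits. It terminates on every graph, since each contract lowers the weight and, by Lemma~\ref{mono}, the following run of GSA does not raise it. By Lemma~\ref{ne}(iii), a safe contract at an NE needs a recruit, so EGSA$(0)$ is GSA.

\begin{algorithm}[h]
\caption{EGSA$(t)$}\label{alg}
\begin{algorithmic}[1]
\STATE Run GSA until an NE is reached.
\WHILE{a safe contract with at most $t$ recruits exists}
\STATE Perform one with the fewest recruits. If this number is one, take the recruit of least ID. Break the remaining ties arbitrarily.
\STATE Run GSA until an NE is reached.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

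\begin{theorem}\label{thmAlg}
Let $t=t(n)$ be an integer with $0\le t\le c\ell$, and let $1\le a=a(n)\le\ell$. Run EGSA$(t)$ from at most $n^a$ initial profiles chosen independently of $G$.
\begin{itemize}
\item[(i)] Whp every run ends with weight at least $W(t+a)-O(1)$.
\item[(ii)] If $t\ge1$, whp every run ends with weight at most $W(t)+O(1)$. For every $t\ge0$ and a suitable random choice of the profiles, whp the best run ends with weight at most $W(t+a)+O(1)$.
\item[(iii)] Let $t\ge1$, and replace line 3 by any rule that picks a safe contract with at most $t$ recruits, possibly using all of $G$. Whp every run ends with weight at least $W(t(a+\ln\ell))-O(1)$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\mathcal F_0$ be as in the proof of Lemma~\ref{pool}. By that lemma, the black set at every NE of a run is the union of a member of $\mathcal F_0$ and a set of earlier recruits. For $t=0$, part (i) now follows from Lemma~\ref{short}(i).

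The first NE of a run weighs at most $2L+O(a)$. By \eqref{opt}, a run thus performs at most $J=O(a+\ln\ell)$ contracts, under any rule. Lemma~\ref{short}(i) with $H=O(t(a+\ln\ell)\ell)$ proves (iii).

We next prove (i) for $t\ge1$, by bounding the sum of the logarithms of the IDs of the recruits. Let the $j$th NE of a run have weight $w_j$ and $k_j$ black vertices. Put $\mu_j=nq^{w_j/2-1}$. Then
\begin{equation}\label{geo}
q\mu_j\le m(k_j)\le\mu_j,\qquad\mu_{j+1}\ge\sqrt b\,\mu_j.
\end{equation}
We classify the contract performed at the $j$th NE by $\mu_j$.

{\em Case 1: $\mu_j\le\varepsilon\ell$.} By Lemma~\ref{improve}, this contract and all earlier ones have a single recruit. So the current black set consists of a member of $\mathcal F_0$ and at most $J$ further vertices. Apply Lemma~\ref{short}(ii) to the family of all such sets, with $H=O((a+\ln\ell)\ell)$. It gives a pair $T$ for which $S=T\cup F(B\setminus T)$ has size $O(\mu_j+a+\ln\ell)$.

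The chosen recruit has ID at most $D(|S|)$. This is trivial if $D(|S|)>n$, and otherwise it follows from Lemma~\ref{common} and Observation~\ref{swap}(b). The logarithm of that ID is therefore $O(\mu_j+a+\ln\ell)$. By \eqref{geo} and $a\le\ell$, the contracts in this case contribute a total of
$$O\bigl(\ell+(a+\ln\ell)^2\bigr)=O(a\ell).$$

{\em Case 2: $\varepsilon\ell<\mu_j\le(t+a)\ell$.} Let $s=\lceil\mu_j/(\varepsilon\ell)\rceil$. The contract has at most $s$ recruits. This is trivial if $s>t$, and otherwise it follows from Lemma~\ref{improve}. So it contributes at most $s\ell\le2\mu_j/\varepsilon$. By \eqref{geo}, the total in this case is $O((t+a)\ell)$.

{\em Case 3: $\mu_j>(t+a)\ell$.} Each such contract contributes at most $t\ell$.

The number of sets of positive integers with product at most $X$ is at most $X^2\prod_{i\ge1}(1+i^{-2})<4X^2$. Consequently, for each $z$ there is a family $\mathcal F(z)$, independent of $G$, which contains the black set of every NE reached with at most $z$ contracts of Case~3, and
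$$\ln|\mathcal F(z)|\le H_z:=K(1+z)(t+a)\ell.$$
The constant $K$ does not depend on $z$.

Fix a constant $z$ with $qb^{z/2}>32K(1+z)$, and apply Lemma~\ref{short}(i) to $\mathcal F(z)$. If a run performed $z$ contracts of Case~3, then by \eqref{geo} the next NE would have $m(k)\ge qb^{z/2}(t+a)\ell>32H_z$, a contradiction. So the final black set lies in $\mathcal F(z)$ and has $m(k)<32H_z$. This proves (i).

The first claim in (ii) follows from Lemma~\ref{improve} with $s=t$. For the second, let $k$ be the least integer with $m(k)\le\min\{c_0,1/4\}\,a\ell$. Choose $\lfloor n^a\rfloor$ independent uniform transversals of the classes in Lemma~\ref{count}. Use each as an initial black set, with all other vertices white. By Lemma~\ref{count}, whp the proportion of transversals that dominate is at least
$$\tfrac12(1-q^k)^n\ge\tfrac12e^{-2m(k)}\ge\tfrac12n^{-a/2}.$$
So whp one initial profile is an RDF of weight $2k=W(a)+O(1)$, and its run ends no heavier. Finally, $W(\max\{t,a\})=W(t+a)+O(1)$.
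\end{proof}

For $t=1$, the proof needs only the contracts of Observation~\ref{swap}(b). So Theorem~\ref{thmAlg} also holds for $t=1$ when, as in \cite{CTZC}, the recruit must be adjacent to the rest of its coalition.

\section{Conclusion}\label{s5}
On $G(n,p)$ with $p$ fixed, contracts with one recruit lower the price of anarchy of the RDG from $3/2$ to $1$ in the limit. From the zero profile they save $(2+o(1))\log_b\ln n$ units over GSA, which is asymptotically half of its distance from the optimum. The other half is expensive. To come within $O(1)$ of the optimum, EGSA$(t)$ needs $\Omega(\ln n)$ recruits per contract or $n^{\Omega(\ln n)}$ restarts chosen independently of the graph.

These bounds are asymptotic, with constants that depend on $p$, so they do not predict the numerical values simulated in \cite{CTZC} for $n\le500$. They concern this game and its contracts, and not all polynomial-time algorithms. Gaps of order $\ln\ln\ln n$ remain in Theorem~\ref{thmGSA} and, for bounded $a$, in Theorem~\ref{thmAlg}(iii). It would also be of interest to find the corresponding trade-off on Barab\'asi--Albert graphs.

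\appendices
\section{Proof of Lemma \ref{pattern}}
Let $k=\lfloor\frac1r\log_b(n^{r+1}/\ell)-K\rfloor$, where $K$ is a large constant. Then $L<k\le2L$. Fix $k$ disjoint classes of size $M=\lfloor n/(2k)\rfloor$, and a set $P$ of $\lfloor n/2\rfloor$ further vertices.

A {\em pattern} consists of a transversal $x_1,\dots,x_k$ and distinct vertices $y_{h,j}\in P$, for $1\le h\le k$ and $1\le j\le r$. It is {\em present} if each $y_{h,j}$ has $x_h$ as its only neighbor in the transversal. The number $Z$ of present patterns satisfies
$$\E Z=(1-o(1))M^k\bigl(|P|pq^{k-1}\bigr)^{rk}.$$

Condition on one pattern being present, and consider a second one whose transversal shares exactly $i$ vertices with the first. There are at most $\binom kiM^{k-i}$ such transversals. For each position $(h,j)$ of the second pattern, we sum over $y\in P$ the conditional probability that $y$ has the required adjacencies.
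\begin{itemize}
\item Vertices unused by the first pattern contribute at most $|P|pq^{k-1}$.
\item If $x_h$ is shared, then $r$ used vertices can qualify, each with probability $q^{k-i}$.
\item If $x_h$ is not shared, then $r(k-i)$ used vertices can qualify, each with probability $pq^{k-i-1}$.
\end{itemize}
The events for distinct vertices $y$ are conditionally independent. With $C=5/p$, it follows that $\E Z^2/(\E Z)^2\le(1+o(1))\sum_{i=0}^k\sigma_i$, where
$$\sigma_i=\binom kiM^{-i}\Bigl(1+\frac{Cb^i}{n}\Bigr)^{ri}\Bigl(1+\frac{Ckb^i}{n}\Bigr)^{r(k-i)}.$$

For $i\le L/2$, we have $b^i\le\sqrt n$, so the last two factors are uniformly $1+o(1)$. These terms sum to at most $(1+o(1))(1+1/M)^k=1+o(1)$.

For $L/2<i\le L$,
$$\sigma_i\le2^kM^{-L/2}(1+Ck)^{2k}=e^{-\Omega(\ell^2)}.$$

For $i>L$, write $s=k-i$. Since $b^i\ge n$,
\begin{align*}
\sigma_i&\le k^sM^{s-k}\Bigl(\frac{(1+C)b^{k-s}}{n}\Bigr)^{rk}k^{rs}\\
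&=\Bigl(\frac{(1+C)^rb^{rk}}{n^rM}\Bigr)^k\Bigl(\frac{k^{r+1}M}{b^{rk}}\Bigr)^s.
\end{align*}
We have $b^{rk}\le b^{-rK}n^{r+1}/\ell$ and $M\ge n/(5L)$. So the first fraction in the last line is at most $1/2$ if $K$ is large. The second is $n^{-r+o(1)}<1$. These terms sum to at most $k2^{-k}=o(1)$.

Thus $\E Z^2=(1+o(1))(\E Z)^2$, and whp $Z>\E Z/2$. Given that a pattern is present, its transversal fails to dominate with probability at most $nq^k=o(1)$. By Markov's inequality, whp fewer than $\E Z/2$ present patterns fail in this way. Hence whp some present pattern has a dominating transversal, which is the required set. \hfill$\square$

\end{document}
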